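# Variance estimation in the constant plus power model: information, rates and the arithmetic of the exponent

Claude

*Autonomous unpublished manuscript*

**Summary.** The quadratic variance–mean model for microarray data is the case $p=2$ of the variance function $\alpha+\beta x^p$. We ask how well $(\alpha,\beta)$ can be estimated for other exponents. We consider $n$ genes with $m\ge2$ normal replicates each, positive $\alpha$ and $\beta$, and means drawn from an unknown non-degenerate distribution on a compact interval of positive numbers. For fixed $m$ and known $p$, and provided that the means take infinitely many values, the semiparametric information is non-singular if $p$ is rational and zero otherwise. The minimax risk has order $n^{-1/2}$ for rational $p$. For almost every $p$ it is $n^{-1/2}\exp[\Theta\{(\log n)^{1/3}(\log\log n)^{2/3}\}]$, and we determine exactly which irrational exponents give this rate. One minimum distance estimator attains both rates. If $p$ is unknown, the risk exceeds $n^{-1/2}$ by a power of $n$. For quadratic irrational $p$ and $m\le n^{1/2}$, the number of replicates needed to recover the rate $(nm)^{-1/2}$ is of order $(\log n)^{1/2}$.

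*Keywords*: Completeness; Diophantine approximation; Measurement error; Minimax rate; Neyman–Scott problem; Variance function estimation

## 1. Introduction

Microarrays and immunoassays measure many units a few times each, with a variance that grows with the mean. Fitting this relationship is a Neyman–Scott problem, since each unit brings its own unknown mean. Wang *et al.* (2009) showed that substituting sample means gives inconsistent estimators. For the variance functions $\theta x^2$ and $\alpha+\beta x^2$ they proposed permutation simulation–extrapolation and a semiparametric estimator, and they expressed the belief that both methods extend to general variance models. We examine the nearest extension, in which the square is replaced by another power.

Other treatments of variance functions with unknown means include modified likelihood (Raab, 1981), nonparametric simulation–extrapolation (Carroll and Wang, 2008) and mixture likelihood (Mandel *et al.*, 2013). The semiparametric method needs an estimating function whose expectation vanishes at every value of the unknown mean. Polynomial relations between the parameters of an exponential family produce such functions (Wijsman, 1958; Kagan and Palamodov, 1967), and their study by complex analysis goes back to Linnik (1968). In econometrics the construction is called functional differencing (Bonhomme, 2012; Bonhomme *et al.*, 2026). It can fail: Chamberlain (2010) found zero information in non-logistic binary panels, and Ishwaran (1999) studied zero information in mixtures of exponential families. Approximate versions have been analysed for a growing number of replicates (Dhaene and Weidner, 2023), with exponentially small bias in Beyhum *et al.* (2026). To our knowledge, neither the information nor the minimax rate was known for the present model with a general exponent.

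Our starting point is that the curve $v=\alpha+\beta x^p$ has a branch point at $v=\alpha$, and that the expectation of a square integrable statistic is analytic there. An unbiased estimating equation can therefore be continued around this point. For irrational $p$ it acquires infinitely many new zeros and collapses. We make this quantitative in both directions.

(a) We bound the information in an *approximately* unbiased equation by following it around the branch point finitely many times.

(b) We construct polynomial equations that match this bound, up to the constant in the exponent.

Diophantine approximation has entered minimax theory through boxcar deconvolution (Johnstone and Raimondo, 2004). The closest analytic work is that of Coman and Poletsky (2010), who bounded polynomials of a given degree that are small on the curve $(e^z,e^{qz})$. Here the degree is unrestricted, and the quantity to be controlled is a derivative across the curve.

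Section 2 gives the model and Section 3 the information. Section 4 finds the minimax rate, Section 5 treats an unknown exponent and Section 6 lets the number of replicates grow. Section 7 is a discussion. Proofs are in Appendix A.

## 2. The model

We observe

$$Y_{i,j}=X_i+g^{1/2}(X_i;\theta)\,\varepsilon_{i,j},\qquad g(x;\theta)=\alpha+\beta x^p,\tag{1}$$

for $i=1,\dots,n$ and $j=1,\dots,m$, with $m\ge2$. The errors are independent standard normal variables. The $X_i$ are independent of the errors and form a sample from an unknown distribution $\eta$ on $[a,1]$, where $0<a<1$. The parameter $\theta=(\alpha,\beta)$ lies in a compact rectangle $\Theta\subset(0,\infty)^2$ with non-empty interior, and $p$ lies in a compact interval $\mathcal P\subset(0,\infty)$.

Let $\mathcal E$ contain the distributions on $[a,1]$ with variance at least $(1-a)^2/24$. The minimax risk for known $p$ is

$$R_{n,m}(p)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \eta\in\mathcal E}E|\hat\theta-\theta|.$$

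We write $q=1/p$, $\omega=e^{2\pi\mathrm iq}$ and $L=\log n$. The distance from $y$ to the nearest integer is $\langle y\rangle$, and

$$\Gamma_K=\sum_{k=1}^K\log(1/\langle kq\rangle).$$

Positive constants $c$ and $C$ may change between occurrences. They depend on $m$ only where $m$ is declared fixed.

Let $\mathbf Y$ be the data for one gene, with sample mean $\bar Y$ and sample variance $S$. Put $m_*=(m-1)/2$, and let $(m_*)_k$ denote the rising factorial. For $N(x,v)$ data, the minimum variance unbiased estimator of $x^jv^k$ is

$$U_{jk}=\sum_{l\le j/2}\frac{j!\,(-2m)^{-l}}{l!\,(j-2l)!}\,\bar Y^{j-2l}\,\frac{(m_*S)^{k+l}}{(m_*)_{k+l}}.$$

For a polynomial $F=\sum F_{jk}x^jv^k$, set

$$U[F]=\sum F_{jk}U_{jk},\qquad \|F\|_B=\sum|F_{jk}|B^{j+k}j^{j/2},$$

with $0^0=1$. The squared last factor of $U_{jk}$ has mean at most $(8v^2)^{k+l}$. Also $E(\bar Y^{2j})\le(Cj)^j$ and $j!/\{l!(j-2l)!\}\le2^jj^l$. Hence there is a $B_0\ge2$ such that, throughout the model,

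$$E(U[F]^2\mid X)^{1/2}\le\|F\|_{B_0}.\tag{2}$$

We often use $w=(v-\alpha)/\beta$ in place of $v$. This substitution, or a bounded translation, only multiplies $B$ by a constant.

## 3. The semiparametric information

Let $S_\theta$ be the score for $\theta$. As in Wang *et al.* (2009), the orthogonal complement of the nuisance tangent space is

$$\Lambda^\perp=\{h(\mathbf Y):E(h^2)<\infty,\ E(h\mid X)=0\}.$$

The efficient information $\mathcal I(p)$ is the covariance matrix of the projection of $S_\theta$ on $\Lambda^\perp$.

**Theorem 1.** Fix $m\ge2$, $\theta\in\Theta$ and a distribution $\eta$ on $[a,1]$ whose support is infinite and contains 1.

(a) If $p$ is irrational, every $h\in\Lambda^\perp$ satisfies $E(h\mid\bar Y,S)=0$, and $\mathcal I(p)=0$.

(b) If $p=s/r$ in lowest terms, both eigenvalues of $\mathcal I(p)$ lie between $C^{-s}s^{-s}$ and $C^ss^{-s}$, where $C$ does not depend on $p\in\mathcal P$.

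That the support contains 1 is a choice of units. The information is thus positive at every rational exponent, although it has limit 0 at every point.

*Remark 1.* Under their regularity conditions, the matrix that is inverted in theorem 3 of Wang *et al.* (2009) has the form $E(hS_\theta^{\rm T})$, with the components of $h$ in $\Lambda^\perp$. For irrational $p$ it is zero, whatever the working distribution or the grouping of replicates. This does not affect the two models that they studied.

*Remark 2.* The background variance is essential. If $\alpha=0$, then $E(S^q\mid X)$ is proportional to $X$, which gives an exact estimating equation for every $p$.

## 4. The minimum distance estimator and the minimax rate

Let $\hat\mu_{jk}$ be the average of $U_{jk}$ over genes, and define

$$D(\theta,\eta)=\sup_{j,k\ge0}\frac{|\hat\mu_{jk}-\int x^jg(x;\theta)^k\,d\eta|}{(2B_0)^{j+k}j^{j/2}}.$$

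The estimator $\hat\theta_{\rm MD}$ is the first component of a measurable minimizer of $D$ over the compact set $\Theta\times\mathcal E$. It uses no tuning parameter that depends on $n$ or on the arithmetic of $p$. Put

$$\ell_n=(\log n)^{1/3}(\log\log n)^{2/3}.$$

**Theorem 2.** Fix $m\ge2$ and $p$.

(a) If $p$ is rational, then $R_{n,m}(p)\asymp n^{-1/2}$.

(b) If $p$ is irrational, then $n^{1/2}R_{n,m}(p)\to\infty$ and $R_{n,m}(p)=n^{-1/2+o(1)}$.

(c) If $p$ is irrational, there are constants $c,C>0$ such that

$$n^{-1/2}e^{c\ell_n}\le R_{n,m}(p)\le n^{-1/2}e^{C\ell_n}$$

for all large $n$ if and only if, for some $C'$,

$$\langle k/p\rangle\ge(2k)^{-C'k}\quad\text{for all }k\ge1.\tag{3}$$

All the upper bounds are attained by $\hat\theta_{\rm MD}$.

Condition (3) holds for every irrational number that is not a Liouville number. It therefore holds for almost every $p$ and for every irrational algebraic $p$.

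The form of $\ell_n$ comes from a balance. A bias of polynomial size in $n$ grows to $\exp(-cL/K^2)$ after $K$ circuits of the branch point. The resulting $K$ approximate zeros reduce the sensitivity of the equation by $\exp(-cK\log K)$. The two effects agree when $K^3\log K\asymp L$.

## 5. An unknown exponent

No experiment reveals whether $p$ is rational, so it matters whether the loss survives when $p$ is only known approximately. In fact it becomes larger.

**Theorem 3.** Fix $m\ge2$ and a rational $p_0$ in the interior of $\mathcal P$. There are $c,\gamma>0$ such that, for all large $n$,

$$R_{n,m}(p)\ge\frac{c\,n^{-1/2}}{|p-p_0|}\qquad\text{whenever }n^{-\gamma}\le|p-p_0|\le c.$$

Consequently, if $p$ is unknown in any non-degenerate interval, the minimax risk for $\theta$ is at least $cn^{-1/2+\gamma}$ for some $c,\gamma>0$.

The first bound also applies to rational $p$. Taking $p_0=2$ shows that root-$n$ estimation in the quadratic model is not uniform under any perturbation of the exponent.

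## 6. The number of replicates

If the $X_i$ were observed, the minimax rate would be $(nm)^{-1/2}$. A method with bias $e^{-cm}$ needs $m$ of order $\log n$ to reach it. Far fewer replicates can suffice.

**Theorem 4.** Suppose that $\langle k/p\rangle\ge ck^{-\tau}$ for all $k\ge1$, where $\tau\ge1$, and let $m$ depend on $n$.

(a) If $2\le m=o\{(\log n)^{1/2}\}$, then $(nm)^{1/2}R_{n,m}(p)\to\infty$.

(b) There is a $C$ such that $R_{n,m}(p)\le C(nm)^{-1/2}$ for all large $n$, whenever $C(\log n)^{\tau/(1+\tau)}\le m\le n^{1/2}$.

For a quadratic irrational such as $\sqrt2$ we may take $\tau=1$, so the threshold has order $(\log n)^{1/2}$. For almost every $p$ any $\tau>1$ is allowed, and the threshold is $(\log n)^{1/2+o(1)}$.

## 7. Discussion

Smoothness and identifiability of a parametric variance function do not ensure that an informative unbiased estimating equation exists. In model (1) its existence depends on the arithmetic of the exponent, and so does the cost of working without one.

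We have not matched the constants in the exponent in Theorem 2(c), found the best $\gamma$ in Theorem 3 or closed the gap in Theorem 4 for $\tau>1$. The results are asymptotic and use normal errors and bounded means. The computation and finite sample behaviour of the estimators remain to be studied.

## Appendix A: Theoretical results

### A.1. Continuation of expectations

Fix $\theta$ and an $\eta$ whose support contains 1. Constants in Appendices A.1–A.3 are uniform over $p\in\mathcal P$ until a particular $p$ is fixed. Let $h$ be real with $E(h^2)\le1$, and put $\sigma^2(x)=E(h^2\mid X=x)$. For complex $z$ and $v$, define

$$\varphi_{z,v}(y)=(2\pi v)^{-m/2}\exp\Big\{-\sum_j\frac{(y_j-z)^2}{2v}\Big\},\qquad H(z,v)=\int h(y)\varphi_{z,v}(y)\,dy.$$

Put $F_x(z)=H\{xz,g(x)\}$, so that $F_x(1)=E(h\mid X=x)$. Let $\mathcal D$ be the open disc with diameter $(\alpha/2,\,5g(1)/4)$.

**Lemma 1.** The function $H$ is holomorphic on $\mathbb C\times\mathcal D$, and

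$$|H(z,v)|\le e^{Cm(1+|z|^2)},\qquad|F_x(z)|\le\sigma(x)e^{Cm|z-1|^2}.\tag{4}$$

*Proof.* Since 1 is in the support, there is an $x_*$ with $v_*=g(x_*)\ge3g(1)/4$ and $\sigma(x_*)\le C$. The Cauchy–Schwarz inequality gives

$$\Big(\int|h\varphi_{z,v}|\Big)^2\le\sigma^2(x_*)\int|\varphi_{z,v}|^2/\varphi_{x_*,v_*}.$$

The Gaussian integral on the right converges when $2\,{\rm Re}(1/v)>1/v_*$, that is, when $|v-v_*|<v_*$. This disc contains the closure of $\mathcal D$, uniformly in $v_*$. The first bound follows, and holomorphy follows from Morera's theorem. For the second bound use $\int|\varphi_{z,v}|^2/\varphi_{x,v}=\exp(m|z-x|^2/v)$ with $v=g(x)$. ∎

Choose $t_0>\max_{\mathcal P}p\log(1/a)$ large and $\kappa>0$ small, and let

$$\Omega=\{{\rm Re}\,t<-t_0\}\cup\bigcup_{k\in\mathbb Z}\{{\rm Re}\,t<\kappa,\ |{\rm Im}\,t-2\pi k|<\kappa\}.$$

On this connected set $\alpha+\beta e^t\in\mathcal D$. Thus $f(t)=H(e^{qt},\alpha+\beta e^t)$ is holomorphic there, with $|f|\le e^{Cm}$ and

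$$f(p\log x+2\pi\mathrm ik)=F_x(\omega^k),\qquad x\in[a,1],\ k\in\mathbb Z.\tag{5}$$

Differentiation under the integral sign and the chain rule give

$$E(hS_\theta)=\int\partial_vH\{x,g(x)\}(1,x^p)^{\rm T}d\eta,\qquad g'(x)\,\partial_vH\{x,g(x)\}=\frac{d}{dx}F_x(1)-\frac{F_x'(1)}x.\tag{6}$$

**Lemma 2.** For fixed $m$, if $1,\omega,\dots,\omega^{K-1}$ are distinct, then

$$|F_x'(1)|\le C^K\Big\{e^{2\Gamma_{K-1}}\max_{0\le k<K}|F_x(\omega^k)|+K^{-K/2}\Big\}.$$

*Proof.* Interpolate $F_x$ at these $K$ points. Since $|\omega^j-\omega^k|\ge4\langle(j-k)q\rangle$, each Lagrange basis polynomial is at most $3^Ke^{2\Gamma_{K-1}}$ on $|z|\le2$. On the same disc, Hermite's remainder formula with contour $|\zeta|=4K^{1/2}$ and bound (4) give a remainder of at most $C^KK^{-K/2}$. Apply Cauchy's estimate at $z=1$. ∎

### A.2. Proof of Theorem 1

Let $h\in\Lambda^\perp$ have $E(h^2)\le1$. By continuity, $F_x(1)=0$ on the support of $\eta$. The support has an accumulation point, so $f\equiv0$. By equation (5), $F_x(\omega^k)=0$ for all $k$ and all $x\in[a,1]$.

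If $p$ is irrational, these zeros accumulate and $F_x\equiv0$. Then $H$ vanishes on an open set of real $(z,v)$. Completeness of $(\bar Y,S)$ in the two-parameter normal family gives $E(h\mid\bar Y,S)=0$. As $S_\theta$ is a function of $(\bar Y,S)$, part (a) follows.

Now let $p=s/r$. For a unit vector $\mathbf e=(e_1,e_2)^{\rm T}$,

$$\mathbf e^{\rm T}\mathcal I(p)\mathbf e=\sup_{h\in\Lambda^\perp,\ h\ne0}\{E(h\,\mathbf e^{\rm T}S_\theta)\}^2/E(h^2).$$

Lemma 2 with $K=s$ and equations (6) bound this above by $C^ss^{-s}$.

For the lower bound take $h=U[(w^r-x^s)(e_1+e_2w)]$. It belongs to $\Lambda^\perp$, and $E(h^2)\le C^ss^s$ by inequality (2). Finally,

$$E(h\,\mathbf e^{\rm T}S_\theta)=\frac r\beta\int x^{p(r-1)}(e_1+e_2x^p)^2\,d\eta\ge C^{-s}.\qquad∎$$

### A.3. The lower bounds

Fix $\theta$ in the interior of $\Theta$, and let $\eta_0$ be uniform on $[a,1]$. For $0<\epsilon\le1$ define

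$$\rho(\epsilon)=\sup\Big\{\int|\partial_vH\{x,g(x)\}|\,d\eta_0:\ E(h^2)\le1,\ \int|F_x(1)|\,d\eta_0\le\epsilon\Big\}.$$

**Lemma 3.** For fixed $m$, irrational $p$ and $K\ge1$,

$$\rho(\epsilon)\le C^K\big(e^{2\Gamma_K}\epsilon^{c/K^2}+K^{-K/2}\big).\tag{7}$$

For any $m$ and $p$, and any $k\ge1$ with $0<\langle kq\rangle\le m^{-1/2}$,

$$\rho(\epsilon)\le Cm\langle kq\rangle+e^{Cm}\epsilon^{c/k^2}/\langle kq\rangle.\tag{8}$$

*Proof.* The function $x\mapsto F_x(1)$ is $e^{Cm}$-Lipschitz, so the constraint gives $|f|\le e^{Cm}\epsilon^{1/2}$ on $[p\log a,0]$. Let $\varpi$ be the harmonic measure in $\Omega$ of a fixed segment that is contained in all these intervals. The two-constants theorem (Ransford, 1995) gives $|f|\le e^{Cm}\epsilon^{\varpi/2}$.

We have $\varpi\ge c$ near $[-t_0-1,0]$. Harnack's inequality in the half-plane ${\rm Re}\,t<-t_0$ gives

$$\varpi(-t_0-1+2\pi\mathrm ik)\ge c/(1+k^2).$$

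Harnack's inequality along the $k$th strip extends this bound to $[-t_0-1,0]+2\pi\mathrm ik$, with a constant that is independent of $k$. Equation (5) and Cauchy's estimate now give

$$|F_x(\omega^k)|\le e^{Cm}\epsilon^{c/(1+k^2)},\qquad\Big|\frac d{dx}F_x(1)\Big|\le e^{Cm}\epsilon^c.$$

Inequality (7) follows from Lemma 2 and equations (6).

For inequality (8), bound (4) gives $|F_x''|\le Cm\sigma(x)$ on $|z-1|\le2\pi m^{-1/2}$. By Taylor's theorem,

$$|F_x'(1)|\le\frac{|F_x(\omega^k)-F_x(1)|}{|\omega^k-1|}+Cm\sigma(x)|\omega^k-1|.$$

Integrate, and use $\int\sigma\,d\eta_0\le1$ and equations (6). ∎

The next lemma is a duality argument in the manner of Donoho and Liu (1991).

**Lemma 4.** For $m\le\log n$ and large $n$,

$$R_{n,m}(p)\ge\frac{c\,n^{-1/2}}{\rho(n^{-1/8})+n^{-1/8}}.$$

*Proof.* The score $S_\alpha$ has $L^2$ norm at most $C_*m^{1/2}$. Put $M=2C_*m^{1/2}n^{1/8}$, and consider the weakly compact convex set of functions $u$ with $|u|\le M$ and $\int u\,d\eta_0=0$. Let $u_0$ minimize $\|S_\alpha-E\{u(X)\mid\mathbf Y\}\|_2$ over this set, with minimum $d_0$.

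If $d_0>0$, let $h$ be the normalized residual. Then $E(h)=0$, and the projection inequality gives

$$\int u(x)F_x(1)\,d\eta_0\le E(hS_\alpha)-d_0$$

for every admissible $u$. Taking $u$ to be $M/2$ times the centred sign of $F_x(1)$ shows that $\int|F_x(1)|\,d\eta_0\le n^{-1/8}$. Taking $u=0$ then shows that $d_0\le\rho(n^{-1/8})$.

Let $\delta=n^{-1/2}/[3\{\rho(n^{-1/8})+n^{-1/8}\}]$, so that $\delta\le n^{-3/8}$. Consider the alternative with parameter $(\alpha+\delta,\beta)$ and mixing distribution $(1-\delta u_0)\eta_0$. For large $n$ this distribution dominates $\eta_0/2$, and hence belongs to $\mathcal E$.

Given $X$, the ratio $\varphi_{X,g(X)+\delta}/\varphi_{X,g(X)}$ differs from its linearization in $\delta$ by $O(m\delta^2)$ in $L^2$. Conditional expectation is a contraction, so the likelihood ratio for one gene is

$$1+\delta[S_\alpha-E\{u_0(X)\mid\mathbf Y\}]+O_{L^2}\{\delta^2(m+Mm^{1/2})\}.$$

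The remainder is $o(n^{-1/2})$. The $\chi^2$ divergence for one gene is therefore at most $1/(4n)$, and the total variation distance between the two samples is below $1/2$. Le Cam's two-point inequality gives a risk of at least $\delta/4$. ∎

*Lower bounds in Theorem 2.* Part (a) follows because $\rho\le C$. For irrational $p$, inequality (8) gives $\limsup_{\epsilon\to0}\rho(\epsilon)\le Cm\langle kq\rangle$, which can be made arbitrarily small. This proves the divergence in part (b).

Next, condition (3) implies that

$$\Gamma_K\le CK\log(2K).\tag{9}$$

To see this, let $k,k'\le K$ satisfy $\langle kq\rangle,\langle k'q\rangle<1/(2K)$, with nearest integers $r$ and $r'$. Then $|kr'-k'r|<1$, so $r/k=r'/k'$. All such $k$ are thus multiples of one denominator $s$ and satisfy $\langle kq\rangle\ge\langle sq\rangle$. They contribute at most $(K/s)C's\log(2s)$ to $\Gamma_K$. Every other $k$ contributes at most $\log(2K)$.

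Take $K=\lfloor c_1(L/\log L)^{1/3}\rfloor$ with $c_1$ small. Inequalities (7) and (9) give $\rho(n^{-1/8})\le e^{-c\ell_n}$, which proves the lower bound in part (c).

If condition (3) fails, there is a sequence $k\to\infty$ along which $A=\log(1/\langle kq\rangle)$ satisfies $A/(k\log k)\to\infty$. Choose $n$ with $L=Ck^2A+O(1)$, where $C$ is large. Inequality (8) and Lemma 4 give $\log\{n^{1/2}R_{n,m}(p)\}\ge A-O(1)$. However,

$$\ell_n\le CA(k\log A/A)^{2/3}=o(A),$$

so the upper bound in part (c) fails.

*Proof of Theorem 3.* Write $p_0=s/r$. Near $p_0$ we have $\langle sq\rangle\asymp|p-p_0|$. Inequality (8) with $k=s$ gives

$$\rho(n^{-1/8})\le C|p-p_0|+Cn^{-c}/|p-p_0|.$$

Take $\gamma=\min(c/2,1/8)$ and apply Lemma 4. Every non-degenerate interval has a rational interior point, which gives the last assertion. ∎

*Proof of Theorem 4(a).* Dirichlet's theorem provides $k\le L^{1/4}$ with $\langle kq\rangle\le CL^{-1/4}=o(m^{-1/2})$. By inequality (8),

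$$\rho(n^{-1/8})\le o(m^{1/2})+CL^{\tau/4}\exp(Cm-cL^{1/2})=o(m^{1/2}).$$

Apply Lemma 4. ∎

### A.4. Approximately unbiased polynomial equations

**Proposition 1.** Fix an irrational $p$ and $B\ge2$. There are constants $K_0$, $C_0$ and $C$ with the following property. If $K\ge K_0$ and

$$C_0(L/K^2+K\log K+\Gamma_{4K+1})\le N\le L/C_0,\tag{10}$$

then some real polynomial $P(x,w)$ satisfies

$$\|P\|_B\le e^{CN},\qquad|P(x,x^p)|\le n^{-2},\qquad\partial_wP(x,x^p)\ge1\quad(a\le x\le1).$$

*Proof.* Put

$$d=4K+1,\qquad T=\max(1,p)\log B,\qquad T_1=T+p\log(1/a),\qquad J=\lceil\max(e^2T_1,4)L\rceil.$$

Let $\lambda_{jk}=jq+k$ and $\mathcal N=\{(j,k):0\le j\le d,\ k\ge0,\ \lambda_{jk}\le L\}$. Constants written $C$ do not depend on $K_0$ or $C_0$, which are chosen last.

*Step 1: a sampling inequality.* We claim that a polynomial $\phi$ of degree at most $J$, with $|\phi(\lambda_{jk})|\le1$ on $\mathcal N$, satisfies

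$$|\phi(z)|\le\exp\{K(N+|z|)/20\},\qquad z\in\mathbb C.\tag{11}$$

This is an inequality of the type of Coppersmith and Rivlin (1992), for a union of arithmetic progressions.

Let $M_\phi=\max_{[0,L]}|\phi|$, attained at $y$. The Green function of $[-1,1]$ is at most $\{2\,{\rm dist}(z,[-1,1])\}^{1/2}$. Bernstein's lemma (Ransford, 1995) therefore gives

$$|\phi(z)|\le M_\phi\exp\big[C\{L\,{\rm dist}(z,[0,L])\}^{1/2}\big].\tag{12}$$

Let $b=\lceil c_2N\rceil$, with $c_2$ a small absolute constant. For large $C_0$ we have $dq\le b\le L/2$. Choose a half-open interval of length $b$ in $[dq,L]$ whose points are all within $2b$ of $y$. It contains $b$ nodes from each of the $d+1$ progressions. Interpolate $\phi$ at these nodes.

Fix a node in progression $j$. The nearest node in progression $j'\ne j$ is at distance at least $\langle(j-j')q\rangle$. In each progression, the remaining $b-1$ distances are, in increasing order, at least $1/2,2/2,\dots,(b-1)/2$. Each Lagrange basis polynomial at $y$ is therefore at most

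$$e^{2\Gamma_d}\big\{(2b)^b\,2^{b-1}/(b-1)!\big\}^{d+1}.$$

Their absolute values sum to at most $\exp(C_2Kb+2\Gamma_d)$, with $C_2$ absolute.

Hermite's formula on $|z-y|=8b$ and inequality (12) bound the remainder by $M_\phi e^{C(Lb)^{1/2}}3^{-(d+1)b}$. This is at most $M_\phi/2$, because $b\ge c_2C_0L/K^2$. Thus

$$M_\phi\le2\exp(C_2Kb+2\Gamma_d)\le e^{KN/40}.$$

Condition (10) also gives $C(L|z|)^{1/2}\le K|z|/20+KN/40$. Substitution in inequality (12) proves the claim.

*Step 2: Poisson summation.* Let $\psi(z)=\exp\{-K(z-N)^2/N\}$. For every entire $\phi$ that satisfies inequality (11), and for $0\le j\le d$,

$$\sum_{k:(j,k)\in\mathcal N}(\psi\phi)(\lambda_{jk})=\sum_{|\nu|\le K}\omega^{j\nu}\int_{\mathbb R}(\psi\phi)(y)e^{-2\pi\mathrm i\nu y}\,dy+O(e^{-KN/8}).\tag{13}$$

Without the two truncations this is Poisson's formula. Each omitted node has $|\lambda-N|\ge N/2$, and there $|\psi\phi|\le e^{-K|\lambda-N|/4}$. For an omitted frequency, moving the contour to $|{\rm Im}\,z|=N$ bounds the integral by $Ce^{2KN-2\pi|\nu|N}$. Both sets of terms sum to $O(e^{-KN/8})$.

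*Step 3: the coefficients.* Define the real polynomial

$$Q(u)=(u-1)\prod_{1\le|\nu|\le K}\Big(\frac{u-\omega^\nu}{1-\omega^\nu}\Big)^2=\sum_{j=0}^dQ_ju^j.$$

It vanishes at $\omega^\nu$ for $|\nu|\le K$. Its derivative vanishes at these points too, except that $Q'(1)=1$. Moreover $\sum|Q_j|\le2e^{4\Gamma_K}\le e^N$.

Multiply equation (13) by $Q_j$ and sum over $j$. The main term disappears. By step 1, the functional

$$\phi\mapsto\sum_{\mathcal N}Q_j(\psi\phi)(\lambda_{jk}),$$

on real polynomials of degree at most $J$, has norm at most $e^{-KN/10}$ for the maximum norm on the nodes. By the Hahn–Banach theorem it equals $\sum r_{jk}\phi(\lambda_{jk})$, for real numbers with $\sum|r_{jk}|\le e^{-KN/10}$.

The numbers $c_{jk}=Q_j\psi(\lambda_{jk})-r_{jk}$ thus satisfy

$$\sum|c_{jk}|\le e^{CN},\qquad\sum c_{jk}\lambda_{jk}^l=0\quad(0\le l\le J).\tag{14}$$

With $u=xw^{-q}$ and $t=\log w-T$, set

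$$P_0(x,w)=\sum_{\mathcal N}c_{jk}e^{-T\lambda_{jk}}x^jw^k=\sum_{\mathcal N}c_{jk}u^je^{t\lambda_{jk}}.$$

The choice of $T$ gives $\|P_0\|_B\le e^{CN}d^{d/2}\le e^{CN}$.

*Step 4: behaviour on the curve.* On $w=x^p$ we have $u=1$ and $-T_1\le t\le0$. Expand $e^{t\lambda}$ and $\lambda e^{t\lambda}$ in powers of $\lambda$. By expression (14), only the Taylor remainders contribute, so

$$|P_0|+|dP_0/dt|\le e^{CN}(1+L)(T_1L)^J/J!\le n^{-3}.\tag{15}$$

Write

$$\Psi(t)=\int\psi(y)e^{ty}dy=(\pi N/K)^{1/2}\exp\{Nt+Nt^2/(4K)\}.$$

Apply equation (13) to $\phi(z)=e^{tz}$, multiply by $jQ_j$ and sum. Only $\nu=0$ survives, and

$$x\,\partial_xP_0=\Psi(t)+O(de^{-KN/10})\ge\tfrac12e^{-T_1N}.$$

Since $dP_0/dt=qx\,\partial_xP_0+w\,\partial_wP_0$, we obtain $-w\,\partial_wP_0\ge(q/4)e^{-T_1N}$. Take $P=-4pe^{T_1N}P_0$. ∎

### A.5. The upper bounds in Theorem 2

By inequality (2), $E(D^2)\le2/n$ at the true parameter. Put $\epsilon=2D(\text{truth})$. The true and fitted pairs, denoted by $(\theta,\eta)$ and $(\theta',\eta')$, satisfy

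$$\Big|\int F\{x,g(x;\theta')\}\,d\eta'-\int F\{x,g(x;\theta)\}\,d\eta\Big|\le\epsilon\|F\|_{2B_0}\tag{16}$$

for every polynomial $F$.

Let $\delta=\theta'-\theta=|\delta|(e_1,e_2)$ and $w=(v-\alpha)/\beta$. Under the second pair, $w$ takes the value

$$w'=x^p+|\delta|(e_1+e_2x^p)/\beta.$$

The definition of $\mathcal E$ gives $\int(e_1+e_2x^p)^2d\eta'\ge c$.

We first show that

$$|\delta|\le C\epsilon^c.\tag{17}$$

When $\epsilon=0$, the two laws of $\{X,g(X)\}$ agree and $\delta=0$. By compactness, $\delta$ is uniformly small when $\epsilon$ is small. We may therefore assume that $w'$ lies in the disc $W=\{|w-1|\le1-a^p/2\}$.

On $W$, the Taylor polynomial $\pi_l$ of degree $l$ of $w^q$ about 1 has error at most $Ce^{-cl}$. Inequality (16) with $F=\{x-\pi_l(w)\}^2$ gives

$$c|\delta|^2\le\int(x-w'^q)^2d\eta'\le Ce^{-cl}+C^l\epsilon.$$

Taking $l$ to be a small multiple of $\log(1/\epsilon)$ proves inequality (17).

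Now use $F=P(x,w)(e_1+e_2w)$, with $P$ from Proposition 1 and $B$ a large constant. Taylor expansion in $w$ and inequality (16) give

$$c|\delta|\le e^{CN}(\epsilon+|\delta|^2)+Cn^{-2}.$$

If $e^{CN}|\delta|\le c/2$, the quadratic term can be absorbed. Otherwise inequality (17) shows that $\epsilon\ge e^{-C'N}$, while $|\delta|$ is bounded. In both cases $|\delta|\le e^{CN}(\epsilon+n^{-2})$. Hence, uniformly over the model,

$$E|\hat\theta_{\rm MD}-\theta|^2\le e^{CN}/n.\tag{18}$$

For $p=s/r$, the same argument applies with $P$ a multiple of $w^r-x^s$ and $N=1$. For any irrational $p$, letting $K\to\infty$ slowly allows $N=o(L)$ in condition (10). Under condition (3), inequality (9) allows $K\asymp(L/\log L)^{1/3}$ and $N\asymp\ell_n$. This completes the proof of Theorem 2. ∎

### A.6. Proof of Theorem 4(b)

Use the construction of Appendix A.4 with $B$ a large constant, $K=\lceil L^{1/(2+2\tau)}\rceil$ and $N=C_3K^{2\tau}$. For large $C_3$ and $n$, condition (10) holds and $N=o(L)$.

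*Step 1: rescaling the polynomial.* The numbers $\langle\nu q\rangle$, $0\le\nu\le K$, are separated by at least $\Delta=c(2K)^{-\tau}$. Also

$$(u-\omega^\nu)(u-\omega^{-\nu})=(u-1)^2+u|1-\omega^\nu|^2.$$

With $y=|u-1|$, the product formula for $\sinh$ therefore gives

$$|Q(u)|\le y(1+y)^{2K}\prod_{l\ge1}\{1+y^2/(l\Delta)^2\}^2\le y\exp(CK^\tau y).\tag{19}$$

For complex $|x|\le2$ and $w\in W$, both $u$ and $t$ are bounded, ${\rm Re}\,t\le0$ and $|{\rm Im}\,t|<\pi/2$. Equation (13) gives

$$P_0=\sum_{|\nu|\le K}Q(u\omega^\nu)\Psi(t-2\pi\mathrm i\nu)+O(e^{CN-KN/10}).$$

Here $|\Psi(t-2\pi\mathrm i\nu)/\Psi(t)|\le\exp\{-\pi^2\nu^2N/(2K)\}$, and $N/K\ge C_3K^\tau$. For large $C_3$, inequality (19) shows that $P_0/\Psi(t)=Q(u)+O(e^{-K})$.

The function $1/\Psi(\log w-T)$ is holomorphic and bounded by $e^{CN}$ on a fixed disc larger than $W$. A Taylor polynomial $\Pi(w)$ of degree $O(N)$ therefore has $|\Pi\Psi-1|\le e^{-N}$ on $W$ and $\|\Pi\|_B\le e^{CN}$. The polynomial $G=-P_0\Pi$ satisfies

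$$\|G\|_B\le e^{CN},\qquad G=-Q(u)+O(e^{-K})\quad(|x|\le2,\ w\in W).\tag{20}$$

On the curve, inequality (15) gives $|G|\le n^{-2}$, and Cauchy's estimate gives $\partial_wG\ge q/2$.

*Step 2: the estimator.* Compute $\tilde\theta=\hat\theta_{\rm MD}$ from half of the genes, using two replicates, and let $\delta=\theta-\tilde\theta$. By inequality (18), $E|\delta|^2\le e^{CN}/n$. Put

$$w=(v-\tilde\alpha)/\tilde\beta,\qquad\mathbf w=(1,w)^{\rm T},\qquad\mathbf F=G\mathbf w,\qquad\mathbf A=\tilde\beta^{-1}(\partial_wG)\mathbf w\mathbf w^{\rm T}.$$

Let $\hat{\mathbf F}$ and $\hat{\mathbf A}$ be the averages of $U[\mathbf F]$ and $U[\mathbf A]$ over the other genes, using all replicates.

The matrix $\mathbf A_0=\int\mathbf A|_{w=x^p}\,d\eta$ has eigenvalues at least some known $c>0$. Project $\hat{\mathbf A}$, in Frobenius norm, on the convex set of symmetric matrices with this property. Then set

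$$\hat\theta=\tilde\theta+\hat{\mathbf A}^{-1}\hat{\mathbf F}.$$

Taylor expansion and inequality (2) give

$$E(\hat{\mathbf F}\mid\tilde\theta)=\mathbf A_0\delta+O(e^{CN}|\delta|^2+n^{-2}),\qquad E(\|\hat{\mathbf A}-\mathbf A_0\|\mid\tilde\theta)\le e^{CN}(|\delta|+n^{-1/2}).$$

Consequently

$$E|\hat\theta-\theta|\le C\,E|\hat{\mathbf F}-E(\hat{\mathbf F}\mid\tilde\theta)|+e^{CN}/n.\tag{21}$$

*Step 3: the variance.* Let $m_0=\lceil C_4N\rceil$ and $m\ge m_0$. We claim that, on the event $|\delta|\le m_0^{-1/2}$, each component of $U[\mathbf F]$ has variance at most $C/m$ given $X$ and $\tilde\theta$. By averaging over disjoint blocks of replicates and applying the Rao–Blackwell theorem, it suffices to take $m=m_0$.

Expand a component of $\mathbf F$ about the true $(x,v)$ as $\sum F_{jk}\xi^j\zeta^k$. On the polydisc of radius $y$, where $m_0^{-1/2}\le y\le y_0$ and $y_0$ is a small constant, expressions (19) and (20) bound it by $Cy\exp(Cm_0^{1/2}y)$.

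For $1\le l=j+k\le m_0/2$, split the replicates into $l$ nearly equal groups. Multiply $j$ centred group means and $k$ centred group variances. The product is unbiased for $\xi^j\zeta^k$, so the Rao–Blackwell theorem gives

$$\|U[\xi^j\zeta^k]\|_2\le(C_5l/m_0)^{l/2}$$

at the true point, with $C_5\ge1$.

Use Cauchy's estimate with $y=2(C_5l/m_0)^{1/2}$. This is allowed for $l\le c_3m_0$, where $c_3\le1/2$ does not depend on $C_4$. The terms with $1\le l\le c_3m_0$ contribute at most

$$Cm_0^{-1/2}\sum_{l\ge1}(l+1)\,l^{1/2}e^{C\sqrt l}\,2^{-l}\le Cm_0^{-1/2}$$

to the standard deviation. By inequality (2) and the choice of $B$, the terms of higher degree contribute at most $2^{-c_3m_0}e^{CN}$. This is below $m_0^{-1/2}$ for large $C_4$, which proves the claim.

Finally, $E(U[\mathbf F]\mid X,\tilde\theta)=O(e^{CN}|\delta|+n^{-2})$. The event $|\delta|>m_0^{-1/2}$ has probability at most $e^{CN}/n$, and on it inequality (2) bounds the standard deviation by $e^{CN}$. Inequality (21) therefore yields

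$$E|\hat\theta-\theta|\le C(nm)^{-1/2}+e^{CN}/n.$$

The last term is negligible, because $N=o(L)$ and $m\le n^{1/2}$. Since $m_0\asymp L^{\tau/(1+\tau)}$, the theorem follows. ∎
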